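# Characterization sets of exponential size for the nucleolus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Granot, Granot and Zhu proved that the nucleolus can be computed in strongly polynomial time from a characterization set of polynomial size. We extend this to characterization sets of any size that are given, with their costs, by a polynomial number of unions and disjoint products of *blocks*. On a block the cost is either submodular or satisfies an exchange inequality of fixed order. The algorithm is deterministic, reads the block costs through value oracles, and does not need a nonempty core. It applies, for instance, to gross substitutes games and to minima of polynomially many concave cost games. We also show that a minimum excess oracle alone, even one that avoids a given subspace, admits no deterministic strongly polynomial algorithm.

**Key words:** Cooperative game, nucleolus, characterization set, strongly polynomial algorithms, submodular functions, gross substitutes

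## 1. Introduction

The nucleolus of an $n$-player game is defined through exponentially many excesses, but a few of them often determine it. Granot, Granot and Zhu [1998] called such a family of coalitions a *characterization set*, or *c-set*; see also Reijnierse and Potters [1998]. Their Theorem 4.8, which rests on Tardos [1986], computes the nucleolus in strongly polynomial time once a c-set of polynomial size is at hand. Constructions of c-sets for games with a nonempty core appear there, in Huberman [1980], and in Solymosi and Sziklai [2016].

Several later algorithms do not start from a short list of coalitions. Faigle, Kern and Kuipers [2001] treated convex games, for which Maggiorano, Sosso and Stauffer [2025] gave a strongly polynomial algorithm. Könemann, Pashkovich and Toth [2020] treated matching games, and Könemann and Toth [2020] treated games described by dynamic programs. The broadest known criterion asks for an oracle that finds a coalition of minimum excess outside a given linear subspace (Pashkovich [2018], Könemann and Toth [2020], Ebert and Ellerbrock [2026], Lu, Xiao and Fang [2026]). The running time it yields depends on the encoding length of the costs.

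In this paper we keep the strongly polynomial conclusion of Granot, Granot and Zhu, and replace the cardinality of the c-set by the length of a *presentation*. A presentation builds the c-set by unions and disjoint products from blocks. A block is a submodular function on a lattice of coalitions, or a function satisfying an exchange inequality. It may contain exponentially many coalitions and is accessed by an oracle.

Our main result, Theorem 2.3, contains their theorem as the case of a union of single coalitions. It also covers convex games, matching games and the dynamic programs of Könemann and Toth. Further cases are gross substitutes games and minima of several concave cost games, for which we have found no polynomial algorithm in the literature, even a weakly polynomial one. Our algorithm uses the ellipsoid method and its running time has high degree. We do not claim to speed up the special algorithms cited above.

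The paper is organized as follows. Section 2 defines presentations and states the main theorem. Section 3 reduces the nucleolus to polynomially many linear programming (LP) problems of exponential size. Section 4 solves them in strongly polynomial time. It also shows that, for costs of unrestricted size, a deterministic algorithm with only the subspace oracle needs $2^{n-2}$ calls. Section 5 contains examples.

## 2. Presentations of characterization sets

Let $\Gamma=(N;c)$ be a cost game with $N=\{1,\dots,n\}$ and $n\ge2$. The excess of $S$ at $x$ is $e(S,x)=c(S)-x(S)$. We write $e_S$ for the characteristic vector of $S$, $\oplus$ for symmetric difference, and $\|\cdot\|$ for the maximum norm.

Let $X_0$ be either the set of preimputations, $\{x:x(N)=c(N)\}$, or the set of imputations, which in addition satisfy $x_i\le c(\{i\})$ for all $i$. We assume $X_0\neq\emptyset$. Let $\nu$ be the unique point of $X_0$ that lexicographically maximizes the nondecreasingly ordered vector of all excesses. Thus $\nu$ is the prenucleolus or the nucleolus. A family $\mathcal T\subseteq2^N$ is a *c-set* if $\nu$ is still the unique maximizer when only the excesses of members of $\mathcal T$ are counted.

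An *entry* is a pair $z=(S,b)$ consisting of a coalition and a cost. We put $x(z)=x(S)$ and $e(z,x)=b-x(S)$. A *table* $\mathcal A$ is a nonempty finite set of entries, and
$$\varphi_{\mathcal A}(x)=\min_{z\in\mathcal A}e(z,x).$$
An entry attaining this minimum is *minimal in $\mathcal A$ at $x$*. The product of $(S,b)$ and $(S',b')$, for disjoint $S$ and $S'$, is $(S\cup S',b+b')$. The *product* $\mathcal A\mathcal B=\{zz':z\in\mathcal A,\ z'\in\mathcal B\}$ is defined when every coalition of $\mathcal A$ is disjoint from every coalition of $\mathcal B$.

**Definition 2.1.** A *block* is a table $\{(S,f(S)):S\in\mathcal D\}$ of one of the following kinds.

(1) *Lattice block.* The family $\mathcal D$ is closed under union and intersection, and $f(S\cap T)+f(S\cup T)\le f(S)+f(T)$ on $\mathcal D$. The block is given by an oracle for $f$, the least member of $\mathcal D$, and for each player the least member containing that player, if there is one.

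(2) *Exchange block of order $k$.* For any distinct $B,S\in\mathcal D$, the set $B\oplus S$ has a partition into sets $P_1,\dots,P_\kappa$ of at most $k$ players each, such that every $B\oplus P_j$ is in $\mathcal D$ and
$$\sum_j\,[f(B\oplus P_j)-f(B)]\le f(S)-f(B).\tag{1}$$
The block is given by one member of $\mathcal D$ and an oracle that returns $f(S)$ or reports that $S\notin\mathcal D$. The *neighbors* of $B$ are the members $B\oplus P$ with $1\le|P|\le k$.

We identify the members of $\mathcal D$ with their entries. A single entry is a lattice block. For valuated matroids, (1) is the upper-bound lemma of Murota [1996]. The partition in (1) satisfies
$$\sum_j\,(e_{B\oplus P_j}-e_B)=e_S-e_B.\tag{2}$$
Hence both kinds of block are preserved when an affine function of $e_S$ is added to $f$.

**Definition 2.2.** A *presentation of length $m$* of $\mathcal T$ is a sequence of tables $\mathcal A_1,\dots,\mathcal A_m$ such that:

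(i) each table is a block, or the union or the product of two earlier tables with distinct indices, called its *operands*;

(ii) apart from $\emptyset$ and $N$, the coalitions occurring in $\mathcal A_m$ are exactly those of $\mathcal T$, and the least cost with which such a coalition $S$ occurs is $c(S)$.

**Theorem 2.3.** *Suppose we are given $X_0$ and a presentation of length $m$ of a c-set, all of whose exchange blocks have order $k\ge1$. Then $\nu$ can be computed deterministically with a number of oracle calls, arithmetic operations and comparisons that is polynomial in $m$ and $n^k$. For rational data, the sizes of all numbers used are polynomial in $m$, $n^k$ and the largest size of a number read.*

*In particular, for fixed $k$, the nucleolus and the prenucleolus are computable in strongly polynomial time from a presentation of polynomial length of a corresponding c-set.*

A listed c-set $\mathcal T$ has a presentation of length $2|\mathcal T|-1$, so this contains Theorem 4.8 of Granot, Granot and Zhu [1998]. The proof is completed in Section 4. It uses two lemmas on blocks.

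**Lemma 2.4.** *A minimal entry of a block at a given point can be found using only oracle calls, additions, subtractions and comparisons, whose number is polynomial in $n^k$.*

*Proof.* Absorb the given point into $f$. For lattice blocks, use the algorithm of Iwata [2002], which minimizes a submodular function with polynomially many such operations, and the reduction of ring families to $2^N$ in Schrijver [2000].

For an exchange block, let $\mathcal D_i$ consist of the members that agree with the given member outside $\{1,\dots,i\}$. Suppose $B$ minimizes $f$ on $\mathcal D_{i-1}$, and let $S\in\mathcal D_i\setminus\mathcal D_{i-1}$. In (1), the terms with $i\notin P_j$ are nonnegative. The remaining term therefore gives a neighbor of $B$ in $\mathcal D_i$ of cost at most $f(S)$. So a minimizer on $\mathcal D_i$ is found among $B$ and its neighbors. Repeat for $i=1,\dots,n$. ■

A related simulation of demand queries by value queries appears in Baldwin et al. [2026].

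The *parts* of a lattice block are its restrictions to its least member, to its greatest member, and to the nonempty families $\mathcal D_{ij}=\{S\in\mathcal D:i\in S,\ j\notin S\}$. They are lattice blocks, and their descriptions are immediate from that of $\mathcal D$. The families $\mathcal D_{ij}$ play a similar role in Goemans and Ramakrishnan [1995] and in Faigle et al. [2001].

**Lemma 2.5.** *If a member $S$ of a lattice block minimizes $f$ in none of the parts, then $e_S$ is an affine combination of vectors $e_T$ with $T\in\mathcal D$ and $f(T)<f(S)$.*

*Proof.* Call $T\in\mathcal D$ *low* if $f(T)<f(S)$. The hypothesis gives $\emptyset\ne S\ne N$. For each $i\in S$ and $j\notin S$ it gives a low $T\in\mathcal D_{ij}$, and then $S\cap T$ or $S\cup T$ is low by submodularity. Hence either every $i\in S$ lies in a low subset of $S$, or every $j\notin S$ is missed by a low superset of $S$. Passing to complements if necessary, assume the former.

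Then $S$ is the union of its maximal low subsets. Let $A$ be one of them, and let $I$ be any low subset of $S$. We claim that $I\cap A$ is low. This is clear if $I\subseteq A$. Otherwise $I\cup A$ is not low, so
$$f(I\cap A)\le f(I)+f(A)-f(I\cup A)<f(I).$$
Thus all intersections of maximal low subsets are low. Inclusion–exclusion expresses $e_S$ through them, with coefficients summing to one. ■

## 3. A sequential LP process for tables

We adapt the sequential process of Maschler, Peleg and Shapley [1979] so that it settles a whole table at each stage. From now on, *polynomial* means polynomial in $m$ and $n^k$.

Discard unused tables, so that each $\mathcal A_h$ with $h<m$ is an operand of a later table. We define *outside tables*, as in the inside–outside method of Baker [1979]. Put $\mathcal O_m=\{(\emptyset,0)\}$. For $h=m-1,\dots,1$, let $\mathcal O_h$ be the union of

- the tables $\mathcal O_g$, where $\mathcal A_g$ is a union with operand $\mathcal A_h$, and
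- the tables $\mathcal O_g\mathcal A_{h'}$, where $\mathcal A_g$ is the product of $\mathcal A_h$ and $\mathcal A_{h'}$.

By downward induction these products are defined, and $\mathcal O_h\mathcal A_h\subseteq\mathcal A_m$.

**Process 3.1.** Maintain a list of subtables of $\mathcal A_m$. Each listed table $\mathcal W$ is either *active* or *settled at a level* $r_{\mathcal W}$. Tables listed for different reasons count as different. Initially the following tables are listed, all active:

- $\mathcal A_m$;
- $\mathcal O_g\mathcal A_h$, for each union $\mathcal A_g$ and each of its operands $\mathcal A_h$;
- $\mathcal O_g\mathcal P$, for each lattice block $\mathcal A_g$ and each of its parts $\mathcal P$;
- $\mathcal O_g\mathcal A_g$, for each exchange block $\mathcal A_g$.

While some table is active, consider the LP problem
$$P:\quad\max\{r:\ x\in X_0;\ \ \varphi_{\mathcal W}(x)\ge r\ \ (\mathcal W\text{ active});\ \ \varphi_{\mathcal W}(x)\ge r_{\mathcal W}\ \ (\mathcal W\text{ settled})\}.$$
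Let $r^*$ be its value and $Y$ the set of optimal $x$. Choose an active $\mathcal W$ with $\varphi_{\mathcal W}=r^*$ throughout $Y$, and settle it at level $r^*$. If $\mathcal W=\mathcal O_g\mathcal A_g$ is of the fourth kind, also choose $B\in\mathcal A_g$ that is minimal throughout $Y$. Then list $\mathcal O_g\{B'\}$ as active for every neighbor $B'$ of $B$.

Only polynomially many tables are ever listed, so the number of stages is polynomial. Section 4 shows that the required choices exist and can be computed.

**Theorem 3.2.** *At every stage, $Y$ is compact and contains $\nu$. At the last stage, $Y=\{\nu\}$.*

We need the following form of the criterion of Kohlberg [1971].

**Lemma 3.3.** *Let $\nu+d\in X_0$ and $\beta\in\mathbb R$. If $d(z)\le0$ for all $z\in\mathcal A_m$ with $e(z,\nu)\le\beta$, then $d(z)=0$ for all these entries. If $d(z)=0$ for all $z\in\mathcal A_m$, then $d=0$.*

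*Proof.* We have $d(\emptyset)=d(N)=0$. Apart from these two, the coalitions in question are exactly the $S\in\mathcal T$ with $e(S,\nu)\le\beta$. For small $\varepsilon>0$, the members of $\mathcal T$ with $e(S,\nu)\le\beta$ still have the smallest excesses at $\nu+\varepsilon d$, and none of these excesses has fallen. If one had risen, $\nu$ would not be optimal for $\mathcal T$. The second assertion holds because $\nu$ is the only optimum. ■

*Proof of Theorem 3.2.* Assume that $\nu$ was optimal at all earlier stages. Then $\varphi_{\mathcal W}(\nu)=r_{\mathcal W}$ for every settled $\mathcal W$. Let $\alpha$ be the least value of $\varphi_{\mathcal W}(\nu)$ over the active tables, so that $(\nu,\alpha)$ is feasible.

Every feasible $(x,r)$ with $r\ge\alpha$ satisfies $\varphi_{\mathcal A_m}(x)\ge\varphi_{\mathcal A_m}(\nu)$. By Lemma 3.3, the polyhedron of all $x\in X_0$ satisfying this inequality has no nonzero recession direction. Hence $Y$ is nonempty and compact, and $r^*\ge\alpha$.

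Take $x\in Y$ and put $d=x-\nu$. In the rest of the proof, excesses and minimality refer to $\nu$. The constraints of $P$ give:

$(*)$ If $z$ is minimal in a listed table and has excess at most $\alpha$, then $d(z)\le0$.

We show that $d$ vanishes on all entries of $\mathcal A_m$ of excess $\beta\le\alpha$, by induction over the finitely many values of $\beta$. So assume that $d$ vanishes on the entries of excess below $\beta$. By Lemma 3.3, it suffices to show that $d\le0$ on the entries of excess $\beta$. For minimal entries of $\mathcal A_m$ this is $(*)$. For the others it is the case $g=m$ of the following claim.

*Claim. If $o\in\mathcal O_g$, if $z\in\mathcal A_g$ is not minimal in $\mathcal A_g$, and if $oz$ has excess $\beta$, then $d(oz)\le0$.*

We use induction on $g$. Let $o^*$ and $z^*$ be minimal in $\mathcal O_g$ and $\mathcal A_g$. If $o$ is not minimal in $\mathcal O_g$, then
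$$d(oz)=d(oz^*)+d(o^*z)-d(o^*z^*)=0,$$
since all three entries on the right have excess below $\beta$. So let $o$ be minimal.

*Case 1: $\mathcal A_g$ is a product.* Write $z=z'z''$, where the factor $z'$ is not minimal in its operand $\mathcal A_h$. Apply the claim for $h$ to $oz''\in\mathcal O_h$ and $z'$.

*Case 2: $\mathcal A_g$ is a union.* Let $z$ belong to the operand $\mathcal A_h$. If $z$ is not minimal there, apply the claim for $h$. Otherwise $oz$ is minimal in $\mathcal O_g\mathcal A_h$, and $(*)$ applies.

*Case 3: $\mathcal A_g$ is a lattice block.* If $z$ is minimal in a part, then $(*)$ applies. Otherwise Lemma 2.5, applied to the excess function, shows that $d(oz)$ is an affine combination of numbers $d(oz')$ with $oz'$ of excess below $\beta$. Hence $d(oz)=0$.

*Case 4: $\mathcal A_g$ is an exchange block.* The entry $oz^*$ has excess below $\alpha$, so $\mathcal O_g\mathcal A_g$ is already settled. The member $B$ chosen at that stage is minimal, so $d(oB)=0$. Apply (1) to $B$ and $z$, with the excess in place of $f$. All its terms are nonnegative, so each resulting neighbor $B_j$ has excess at most that of $z$. Since $oB_j$ is minimal in the listed table $\mathcal O_g\{B_j\}$, $(*)$ gives $d(oB_j)\le0$. By (2), $d(oz)=\sum_jd(oB_j)\le0$.

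This completes both inductions. Some active table has an entry of excess $\alpha$, and this entry has the same excess at $x$. Thus $r^*=\alpha$ and $\nu\in Y$.

After the last stage all tables are settled, and every $x$ in the last set $Y$ satisfies all their level constraints. The same argument, with $\alpha=\infty$, shows that $d$ vanishes on $\mathcal A_m$. Hence $x=\nu$. ■

## 4. Strongly polynomial computability of the nucleolus

It remains to carry out one stage. The problem $P$ has too many constraints for an explicit LP solver. The general bounds for solvers with a separation oracle depend on the right-hand sides; see Grötschel, Lovász and Schrijver [1988] and Dadush, Végh and Zambelli [2026]. We combine a step that halves the optimality gap with a step that can skip any number of orders of magnitude.

Call a rational number *short* if its binary size is polynomial, with a bound independent of the costs. A polynomial time computation on short numbers takes polynomially many arithmetic operations.

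**Notation 4.1.** Number all tables used in forming the list as $1,\dots,p$, operands first, splitting longer unions into binary ones. The number $p$ is polynomial. Let $D=n+p+2$. Consider the following system in $w=(s,r,t_1,\dots,t_p,x)\in\mathbb R^D$, in the spirit of Martin, Rardin and Campbell [1990]:
$$\begin{array}{ll}
t_g+x(S)\le f(S)\quad(S\in\mathcal D)&\text{if table }g\text{ is a block }(\mathcal D,f),\\
t_g\le t_h,\quad t_g\le t_{h'}&\text{if it is the union of tables }h,h',\\
t_g\le t_h+t_{h'}&\text{if it is their product},\\
r\le t_g&\text{if it is active},\\
s\le t_g-r_g&\text{if it is settled at level }r_g,\\
s\le b-a\cdot x&\text{for each inequality }a\cdot x\le b\text{ defining }X_0,\\
s\le0.
\end{array}$$
Write each *row* as $a\cdot w\le b_a$, where $a\in\{0,\pm1\}^D$. Its slack is $\sigma_w(a)=b_a-a\cdot w$. For a row of a block we also write $\sigma_w(S)$. The remaining rows are called *explicit*; there are polynomially many of them.

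For any $x$, let $w(x)$ be the feasible point with $t_g=\varphi_g(x)$ and with $r,s$ as large as possible. It dominates every feasible point having the same $x$. Its coordinates are concave and $n$-Lipschitz in $x$.

The feasible points with $s=0$ project onto the feasible set of $P$. Since $Y$ is compact, there is a lexicographically greatest feasible point $w^*$. It equals $w(x^*)$ for some $x^*\in Y$, and it has $s=0$ and $r=r^*$. Put
$$\Delta=D!,\qquad M=\Delta+1,\qquad q=(M^{D-1},\dots,M,1),\qquad q'=(M,1,0,\dots,0).$$

**Lemma 4.2.** *The rows tight at $w^*$ span $\mathbb R^D$. The point $w^*$ maximizes both $q\cdot w$ and $q'\cdot w$, and every feasible $w$ satisfies $\|w-w^*\|\le\Delta\,q\cdot(w^*-w)$.*

*Proof.* Consider the cone of all $d$ with $a\cdot d\le0$ for the tight rows $a$. Each of its nonzero vectors is lexicographically negative. So the cone is pointed, which proves the first assertion. By Cramer's rule it is generated by nonzero integer vectors $d$ with $\|d\|\le\Delta$. These satisfy $q\cdot d\le-1$ and $q'\cdot d\le0$. Now write $w-w^*$ as a nonnegative combination of them. ■

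The next lemma estimates the optimality gap without any prior knowledge of its magnitude.

**Lemma 4.3.** *There is a short positive integer $\Lambda$, known in advance, with the following property. Let $w$ be feasible, let $u\in\{q,q'\}$, and put $\gamma=u\cdot(w^*-w)$. With polynomially many operations one can find short multipliers $y_a\ge0$, at most $D$ of them nonzero, such that*
$$\sum_ay_aa=u,\qquad\gamma\le\sum_ay_a\sigma_w(a)\le\Lambda\gamma.$$

*Proof.* Let $d$ be a short vector with $u\cdot d\ge1$, and let $\tau^*$ be the largest $\tau$ for which $w+\tau d$ is feasible. Then $0\le\tau^*\le\gamma$. We first find a row $a$ with
$$a\cdot d>0,\qquad\sigma_w(a)=\tau^*\,a\cdot d\le\gamma\|d\|_1.\tag{3}$$

We use the parametric search of Megiddo [1979], which Nagano [2007] applied to submodular polyhedra. By Lemma 2.4, a row of least slack at any point can be found by additions, subtractions and comparisons. Run this procedure at $w+\tau d$, where $\tau$ is a symbol for a number slightly above $\tau^*$.

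Each comparison asks for the sign of an affine function of $\tau$. If that function is not constant, its sign is determined by whether its root $\tau_0$ is at most $\tau^*$. This holds exactly when $\tau_0\le0$ or $w+\tau_0d$ is feasible, which an ordinary run of the procedure decides. The row finally returned is violated just after $\tau^*$ and satisfied at $\tau^*$. So it satisfies (3).

Now consider the system in $d$ consisting of $u\cdot d\ge1$ and of $a\cdot d\le0$ for all rows $a$. It is infeasible, and its coefficients are short. The ellipsoid method decides the emptiness of such a polyhedron with polynomially many separation queries, all at short points (Grötschel et al. [1988, Theorem 6.4.1]). Answer a query $d$ with the first inequality if $u\cdot d<1$, and with the row from (3) otherwise.

The same run is valid for the subsystem formed by the answers, so this subsystem is infeasible too. By Farkas' lemma, $u$ is a nonnegative combination of the rows returned. Compute a basic such combination $y$; this involves short numbers only. The upper bound follows from (3), and $\Lambda$ depends only on $D$. For the lower bound,
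$$\sum_ay_a\sigma_w(a)\ge\sum_ay_a\,a\cdot(w^*-w)=\gamma.\qquad■$$

Let $\Phi(x)=q\cdot w(x)$ and $\gamma(x)=\Phi(x^*)-\Phi(x)$. The function $\Phi$ is concave and $L$-Lipschitz, where $L=n\|q\|_1$ is short.

**Lemma 4.4.** *Given $x$ and $\eta$ with $0<\gamma(x)\le\eta\le\Lambda\gamma(x)$, one can find, with polynomially many operations, a short vector $\xi$ such that $\gamma(x+\Delta\eta\xi)\le\gamma(x)/2$.*

*Proof.* The function $\psi(\xi)=[\Phi(x)-\Phi(x+\Delta\eta\xi)]/\eta$ is convex. By Lemma 4.2 it attains its global minimum in $[-1,1]^n$. Since $|\psi(\xi)|\le L\Delta\|\xi\|$, bisection gives short approximations of $\psi$ at short points, to any short tolerance.

A convex function with such an evaluation oracle can be minimized over a cube, within a given tolerance, in oracle-polynomial time (Grötschel et al. [1988, Theorem 4.3.13]). Use the cube $[-2,2]^n$ and the tolerance $1/(2\Lambda)$. The resulting point has gap at most $\eta/(2\Lambda)\le\gamma(x)/2$. ■

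To skip orders of magnitude, we select rows that stay nearly tight over long ranges of the gap. Choose positive integers $\omega_1,\dots,\omega_n\le(2n)^k$ such that no nonempty signed sum of at most $k$ of them, with distinct indices, is zero. A greedy choice works, because each step excludes at most $(2n-1)^{k-1}$ values. These weights are a deterministic substitute for the isolating weights of Mulmuley, Vazirani and Vazirani [1987]. Put $\Omega=n(2n)^k$.

For $\theta>0$, the *probe* at $(w,\theta)$ consists of the following rows:

- all explicit rows;
- for each lattice block, one minimizer of $\sigma_w(S)+\theta|S|$ over $\mathcal D$, and one over each nonempty family $\{S\in\mathcal D:i\in S\}$;
- for each exchange block, one minimizer of $\sigma_w(S)+\theta\,\omega(S)$, together with all its neighbors.

By Lemma 2.4, the probe can be computed with polynomially many operations.

**Algorithm 4.5.** Start with $x=0$ and repeat the following round.

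*Step 1.* Put $w=w(x)$. Apply Lemma 4.3 with $u=q$, and let $\eta=\sum_ay_a\sigma_w(a)$. If $\eta=0$, output $w$ and stop.

*Step 2.* Compute $x'=x+\Delta\eta\xi$ by Lemma 4.4.

*Step 3.* Put $\theta=8D\Delta\eta$ and compute the probe at $(w,\theta)$. If it contains $D$ linearly independent rows with $\sigma_w(a)\le\theta$, solve them as equations. Let $x''$ be the $x$-part of the solution.

*Step 4.* Replace $x$ by $x''$ if it is defined and $\Phi(x'')>\Phi(x')$. Otherwise replace $x$ by $x'$.

**Lemma 4.6.** *Let $H=32n\Omega D\Delta\Lambda$. There is a set $\Sigma$ of polynomially many nonnegative numbers, containing $0$ and the same for all rounds, with the following property. Suppose a round starts with gap $\gamma>0$ and $\Sigma\cap[\gamma,H\gamma]=\emptyset$. Let $\delta$ be the largest element of $\Sigma$ below $\gamma$. Then $x''$ is defined and $\gamma(x'')\le L\Delta n^2\delta$.*

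The algorithm does not need to know $\Sigma$. Arguments that count orders of magnitude are familiar from the analysis of the discrete Newton method; see Goemans, Gupta and Jaillet [2017].

*Proof.* Write $\sigma^*$ for the slack at $w^*$. Put into $\Sigma$ the number $0$, the values of $\sigma^*$ on the explicit rows, and the minimum of $\sigma^*$ on each part of each lattice block.

For each exchange block, consider the function
$$\lambda\mapsto\min_{S\in\mathcal D}\,[\sigma^*(S)+\lambda\,\omega(S)],\qquad\lambda>0.$$
It is concave and has integer slopes in $[0,\Omega]$, so it has at most $\Omega+1$ linear pieces. For each piece, fix a member that attains the minimum throughout that piece. Put into $\Sigma$ the breakpoints, and the values of $\sigma^*$ on the fixed members and on their neighbors. This completes the definition of $\Sigma$.

Consider a round as in the statement. Lemma 4.2 and $\gamma\le\eta\le\Lambda\gamma$ give
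$$|\sigma_w(a)-\sigma^*(a)|\le D\Delta\gamma\le\theta/8\ \text{ for every row }a,\qquad n^2\gamma\le\theta/8,\qquad4n\Omega\theta\le H\gamma.\tag{4}$$
Call a row *small* if $\sigma^*(a)\le n^2\delta$, and *large* if $\sigma^*(a)>4n\Omega\theta$. By (4), small rows have $\sigma_w(a)\le\theta/4$, and large rows have $\sigma_w(a)>(n+1)\theta$. We prove two assertions:

(a) Every row of the probe is small or large.

(b) Every row tight at $w^*$ lies in the span of the small rows of the probe.

A row with $\sigma^*(a)\in\Sigma$ is small or large. So both assertions are clear for explicit rows.

*Lattice blocks.* Here $\sigma^*$ is nonnegative and submodular. Hence each of $\sigma^*(S\cap T)$ and $\sigma^*(S\cup T)$ is at most $\sigma^*(S)+\sigma^*(T)$. Let $T_{ij}$ minimize $\sigma^*$ on $\mathcal D_{ij}$. Every member $S\ne\emptyset,N$ equals $\bigcup_{i\in S}\bigcap_{j\notin S}T_{ij}$, and therefore
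$$\rho\le\sigma^*(S)\le n^2\rho,\qquad\text{where }\rho=\max_{i\in S,\ j\notin S}\sigma^*(T_{ij})\in\Sigma.$$
(This estimate is essentially that of Devanur et al. [2013].) If $S$ is $\emptyset$ or $N$, then $\sigma^*(S)\in\Sigma$. Thus every row of the block is small or large, which gives (a).

The union and the intersection of two small members have slack at most $2n^2\delta$ at $w^*$. They are not large, so they are small. Suppose the block has a tight row. Then its small members form a nonempty lattice. Let $B_0$ be the least small member, and let $B_i$ be the least small member containing $i$, when there is one.

The probe selects all of these sets. Indeed, any other small competitor has more elements, and any large competitor has slack above $(n+1)\theta$ at $w$.

Every other small $S$ is the union of the sets $B_i$, $i\in S$. It is therefore the union of two small proper subsets $S'$ and $S''$, and $e_S=e_{S'}+e_{S''}-e_{S'\cap S''}$. By induction on $|S|$, the vector $e_S$ is an affine combination of $e_{B_0}$ and the $e_{B_i}$. This gives (b).

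*Exchange blocks.* By (4), the interval $[\theta/2,2\theta]$ contains no breakpoint. Let $B$ be the member fixed for the piece containing it. For a neighbor $B'$ of $B$, the function
$$\lambda\mapsto\sigma^*(B')-\sigma^*(B)+\lambda\,[\omega(B')-\omega(B)]$$
is nonnegative on this interval, and its slope is a nonzero integer. So its value at $\theta$ is at least $\theta/2$. By (4), this value stays positive when $\sigma^*$ is replaced by $\sigma_w$. It follows from (1) that $B$ is the unique minimizer of $\sigma_w+\theta\omega$. The probe thus takes $B$ and its neighbors, whose slacks at $w^*$ lie in $\Sigma$. This gives (a).

Let $S$ be tight. Comparing $B$ with $S$ at $\lambda=\theta$ gives $\sigma^*(B)\le\Omega\theta$, so $B$ is small. If $S\ne B$, then (1) gives
$$\sum_j\sigma^*(B\oplus P_j)\le(\kappa-1)\sigma^*(B)\le n\Omega\theta.$$
These neighbors are therefore small, and (b) follows from (2).

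By (a), the rows of the probe with $\sigma_w(a)\le\theta$ are exactly its small rows. By (b) and Lemma 4.2, they span $\mathbb R^D$. So Step 3 solves a nonsingular system with coefficients $0,\pm1$, whose residuals at $w^*$ are at most $n^2\delta$. Cramer's rule gives $\|x''-x^*\|\le\Delta n^2\delta$, and $\Phi$ is $L$-Lipschitz. ■

*Proof of Theorem 2.3.* Each round of Algorithm 4.5 at least halves the gap. Hence a given positive element of $\Sigma$ lies in $[\gamma,H\gamma]$ during at most $1+\log_2H$ rounds.

Group the remaining rounds with $\gamma>0$ by the value $\delta$ of Lemma 4.6. If $\delta=0$, the next gap is zero. If $\delta>0$, every round of the group after the first has $\delta<\gamma\le L\Delta n^2\delta$. So the group has at most $2+\log_2(L\Delta n^2)$ rounds. The algorithm therefore stops after polynomially many rounds, and by Lemma 4.2 its output is $w^*$.

Next we make the choices required by Process 3.1. Apply Lemma 4.3 at $w^*$ with $u=q'$. The gap is zero, so $y$ is an optimal dual solution for $q'$. For every $x\in Y$, the point $w(x)$ is optimal for $q'$. Hence all rows with $y_a>0$ are tight at $w(x)$.

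The coefficient of $r$ in $q'$ is $1$, so some row $r\le t_h$ has a positive multiplier. Its table $\mathcal W$ is active and has $\varphi_{\mathcal W}=r^*$ throughout $Y$. Suppose that $\mathcal W=\mathcal O_g\mathcal A_g$ is of the fourth kind. The coefficient of $t_h$ in $q'$ is zero, so the product row of $\mathcal W$ has a positive multiplier. By the same reasoning for the variable of $\mathcal A_g$, so does some row $B$ of that block. This $B$ is minimal throughout $Y$.

Thus each of the polynomially many stages takes polynomially many operations. By Theorem 3.2, the point $x^*$ of the last stage is $\nu$.

Finally we bound the sizes of the numbers. Only polynomially many data are read. Every iterate $x$, every $\eta$ and every level is a rational linear combination of these data. One round multiplies a common denominator of the coefficients, and a bound on their absolute values, by a short integer. So the coefficients remain short throughout. Every other number is obtained from these by polynomially many additions, subtractions, and multiplications or divisions by short numbers, and by at most one division by $\eta$. ■

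The last result of this section shows that the conclusion of Theorem 2.3 cannot be obtained from the subspace oracle alone.

**Proposition 4.7.** *Consider a deterministic algorithm that knows $c(N)$ and may ask two kinds of query:*

*(i) the cost of a given coalition;*

*(ii) for a given point $x$ and subspace $U$, a coalition of least excess at $x$ among the proper nonempty $S$ with $e_S\notin U$, together with its cost.*

*If it computes the nucleolus of every rational $n$-player game with a nonempty core, then on some such game it asks at least $2^{n-2}$ queries.*

*Proof.* Let $c(N)=0$, and consider only proper nonempty coalitions. An adversary keeps a rational vector $y$ with $y(N)=0$ and a rational number $\rho>0$. *Revealed* coalitions have fixed costs. Every other $S$ has the provisional cost $y(S)+\rho$. Two conditions are maintained:

- every revealed $S$ has $c(S)>y(S)+\rho$;
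- for every past query $(x,U)$, each unrevealed coalition outside $U$ has strictly larger excess at $x$ than the answer given.

Both conditions survive small changes of $(y,\rho)$.

Given a query $(x,U)$, the adversary perturbs $(y,\rho)$ so that no unrevealed coalition ties with another coalition at $x$. This is possible because $e_S-e_T$ is not a multiple of $e_N$ when $S\ne T$. It answers truthfully, reveals the answer at its current cost, and lowers $\rho$ slightly. A cost query is treated in the same way, without the perturbation. All past answers remain correct.

Suppose the algorithm stops after fewer than $2^{n-2}$ queries. Of the $2^{n-1}-1$ pairs $\{S,N\setminus S\}$, at least $2^{n-2}$ have both members unrevealed. A proper subspace contains at most $2^{n-1}$ zero-one vectors, including the zero vector. So the characteristic vectors of these pairs span $\mathbb R^N$.

At $y$ all excesses are at least $\rho$. Any preimputation with this property agrees with $y$ on those pairs, and hence equals $y$. So $y$ lies in the core and is the nucleolus. But $y$ can still be changed without contradicting any answer, so the algorithm fails on some game. ■

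The sizes of the costs in this proof are unrestricted. The proposition is therefore consistent with the weakly polynomial algorithms cited in Section 1.

## 5. Examples

A revenue game $v$ is treated as the cost game $-v$, which changes only the sign of the nucleolus.

### 5.1. Gross substitutes games and choice of technology

Suppose $f:2^N\to\mathbb R$ has the following exchange property, of the type studied by Dress and Wenzel [1991].

(E) For all $S,T$ and $i\in S\oplus T$ there is $j\in S\oplus T$, possibly $j=i$, with
$$f(S\oplus\{i,j\})+f(T\oplus\{i,j\})\le f(S)+f(T).$$

Then $f$ is an exchange block of order 2. Indeed, for $B\ne S$, property (E) gives a set $P\subseteq B\oplus S$ of one or two players with
$$[f(B\oplus P)-f(B)]+[f(S\oplus P)-f(B)]\le f(S)-f(B),$$
and (1) follows by induction on $|B\oplus S|$.

Gross substitutes valuations $v$ are M$^\natural$-concave (Fujishige and Yang [2003]), and the defining exchange axiom of that class implies (E) for $-v$.

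Property (E) also holds for $-v$ when $v(S)$ is the largest weight of a matching within the vertex set $S$ of a graph. Take optimal matchings for $S$ and $T$, and let $i\in S\setminus T$. If $i$ is unmatched, put $j=i$. Otherwise interchange the two matchings along the maximal alternating path starting at $i$. Let $j$ be the other end of this path if it lies in $S\oplus T$, and put $j=i$ if it does not.

Now let each coalition use the cheapest of several technologies.

**Corollary 5.1.** *Let $f_1,\dots,f_\mu:2^N\to\mathbb R$ be given by value oracles, each specified as submodular or as satisfying (E). Suppose that $c(S)=\min_jf_j(S)$ for all nonempty $S$, except for at most $\mu$ listed coalitions whose costs are arbitrary and given. Then the prenucleolus, and the nucleolus if an imputation exists, can be computed in time strongly polynomial in $n$ and $\mu$.*

*Proof.* By branching on the players in order, partition the unlisted coalitions into at most $\mu n$ subcubes. The restriction of each $f_j$ to each subcube is a block. The union of these blocks and of the listed entries presents the c-set $2^N$. ■

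The cases of one convex game and of one matching game were known to be polynomial, as recalled in Section 1. The corollary also covers gross substitutes games, and the pointwise maximum of any polynomial number of convex, matching and gross substitutes games.

### 5.2. Facility location games

Let $f_1,\dots,f_\mu$ be as in Corollary 5.1, but allow a coalition to split into groups:
$$c(S)=\min\Big\{\sum_l\min_jf_j(S_l):\ \{S_l\}\text{ is a partition of }S\Big\}.$$
The uncapacitated facility location game (Goemans and Skutella [2004]) is the case $f_j(S)=b_j+\sum_{i\in S}d_{ij}$ with $b_j\ge0$. A coalition is *essential* if every proper partition of it has strictly larger total cost. These games may have exponentially many essential coalitions.

**Corollary 5.2.** *If this game has a nonempty core and $c(N)$ is given, then its nucleolus can be computed in time strongly polynomial in $n$ and $\mu$.*

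*Proof.* Put $c'(N)=c(N)$, and $c'(S)=\min_jf_j(S)$ for $S\ne\emptyset,N$. Since $c'\ge c$, the game $c'$ also has a nonempty core. In either game, a proper coalition $S$ is essential exactly when $c'(S)<\sum_lc'(S_l)$ for all proper partitions $\{S_l\}$ of $S$. In that case $c(S)=c'(S)$.

When the core is nonempty, the essential coalitions together with $N$ form a c-set (Huberman [1980]; Theorem 3.7 of Granot, Granot and Zhu [1998]). So the two games have the same nucleolus, and Corollary 5.1 applies to $c'$. ■

### 5.3. Dynamic programs

An integral dynamic program in the sense of Könemann and Toth [2020] is based on an acyclic directed hypergraph in which distinct heads of an arc have no common descendant. An affine map sends the hyperpaths from the sources onto the characteristic vectors of the coalitions. In cost form, $c(S)$ is the least value of an affine objective over the hyperpaths sent to $e_S$.

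Such a program yields a presentation whose length is linear in the size of the hypergraph. Let $A$ be the linear part of the map. For a node $u$, let $\pi(u)$ be the coordinatewise minimum of $A$ over the hyperpaths from $u$ to the sinks. It is computed recursively, with $\pi=0$ at the sinks.

Any two hyperpaths from $u$ have a common completion to a hyperpath from a source. So their images differ by a vector in $\{0,\pm1\}^N$, and every such image minus $\pi(u)$ is a characteristic vector. For an arc $a$ with tail $u$ and set of heads $J$, the vector
$$A(a)+\sum_{u'\in J}\pi(u')-\pi(u)$$
is also a characteristic vector, since each of its coordinates is attained in this way by some hyperpath. Call its coalition $S_a$.

Give each sink the table $\{(\emptyset,0)\}$. For each arc $a$, multiply the tables of its heads by the single entry with coalition $S_a$ and the cost of $a$. The table of a node is the union of these products over its outgoing arcs. Finally, multiply the table of each source $u$ by one entry that restores $\pi(u)$ and the constant terms, and take the union over the sources.

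Theorem 2.3 therefore computes the nucleolus from such a program in strongly polynomial time. It continues to apply when the single entries are replaced by lattice blocks or by exchange blocks of fixed order, as long as the products remain disjoint.
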